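# Optimal Couplings for Random Features in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features estimate the Gaussian and softmax kernels by averaging over $m$ Gaussian frequency vectors in $\mathbb R^d$. Dependence between the frequencies can reduce the variance, but the best joint distribution was known only for $m=2$ or within restricted families. We determine the least possible variance, with its leading constant, as $d\to\infty$ with $m\approx d^\alpha$, for every non-integer $\alpha>0$. Let $v$ be the squared norm of the kernel argument. For positive random features and $d^s\ll m\ll d^{s+1}$, the least relative variance is
$$\frac{1+o(1)}{m}\sum_{k\ge 2s+2}\frac{v^k}{k!}.$$
For random Fourier features it is the same sum restricted to even $k$. The lower bound allows arbitrary dependence and arbitrary non-negative importance weights. It is attained by an equal-weight coupling built from BCH codes, which does not depend on $v$. We also prove that the simplex coupling is asymptotically optimal for $m\le d+1$, and that the usual block constructions of positive features are suboptimal for $m\gg d$. Our starting point is that the variance has the same convex Gram-matrix form as the contrastive risk with imbalanced classes. For positive features and $m\le d+1$, this form also gives the exactly optimal directions for any prescribed norms and weights.

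## 1 Introduction

Random features replace a kernel by an inner product of finite random vectors. Random Fourier features (Rahimi and Recht, 2007) are a standard way to scale kernel machines, and positive random features (Choromanski et al., 2021) give linear-time approximations of softmax attention. Both use $m$ frequency vectors, each distributed as $N(0,I_d)$.

Unbiasedness constrains only the marginal distributions of the frequencies. Their joint distribution, called the *coupling*, can be chosen to reduce the variance. We ask how small the variance can be made and which couplings achieve the minimum.

### 1.1 Gaps in related work and contributions

**Families of couplings:** Orthogonal random features (Yu et al., 2016) use perpendicular frequencies. For positive features, Reid et al. (2023) proved that a regular simplex is best when $m=d$, the norms are iid, and the directions are independent of the norms. The unrestricted question is a multi-marginal optimal transport problem (Rowland et al., 2018; Reid et al., 2025). Reid et al. (2025) solved it for $m=2$ positive features. For larger $m$ they left open even the subproblem of coupling the norms of orthogonal frequencies.

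**Directions that depend on the norms:** Reid et al. (2023) also asked for the best directions when the norms are given. They solved this problem in the limit $v\to0$ and used a general-purpose numerical optimizer otherwise.

**More features than dimensions:** For $m>d$, the constructions above are repeated in independent blocks. Quasi-Monte Carlo features (Huang et al., 2024) and spherical-radial rules (Belhadji et al., 2024) are alternatives that come with upper bounds on the error. Bach (2017) gave lower bounds for kernel quadrature in terms of eigenvalue decay. We know of no earlier result that identifies the best variance over all couplings in this range.

**Gram-matrix methods:** Nguyen et al. (2026) studied contrastive learning with imbalanced classes. They bounded the risk by a weighted sum of convex increasing functions of the entries of a Gram matrix. From this they deduced uniqueness, rank deficiency, symmetry and minority collapse. (A Gram formulation of the contrastive risk also appears in Awasthi et al., 2022.) We carry their approach to random features, which they do not consider. Directions take the place of class means, and norms and weights take the place of class proportions.

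Our contributions are as follows.

1. We prove a lower bound on the variance for **every dependence structure and all non-negative weights** (Theorem 1). Ordinary convexity suffices for $m\le d+1$. Larger $m$ requires convexity of higher order.
2. For positive features and $m\le d+1$, we reduce the norm-dependent problem of Reid et al. (2023) to a strictly convex program, **exactly, for every $d$ and $v$** (Theorem 2).
3. We couple $O(d^s)$ Gaussian vectors so that the Hermite components of degree at most $2s+1$ are almost removed from the Monte Carlo variance, while the other components are almost not amplified. This holds **for all square-integrable integrands at once** (Theorem 3).
4. We obtain **the optimal variance with its leading constant** for $m\le d+1$ and for $d^s\ll m\ll d^{s+1}$. We also obtain it for all $m=o(d^2)$ with Fourier features and for $m=2d$ with positive features (Theorem 4). In the remaining transition windows $m\asymp d^s$ we determine it only up to a constant factor.

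Section 2 states the problem and Section 3 gives the lower bound. Section 4 treats prescribed norms. Section 5 constructs the couplings, and Section 6 combines the bounds. Section 7 lists open questions. The proofs are in Appendix A.

**Notation:** $\gamma$ is the distribution $N(0,I_d)$, and $\mathrm{He}_k$ is the monic Hermite polynomial of degree $k$ for $N(0,1)$. The vector $\theta$ is uniform on the sphere $\mathbb S^{d-1}$. We write $a\ll b$ for $a/b\to0$. Limits are taken as $d\to\infty$, with $v$ and $s$ fixed.

## 2 Random feature problem setup and notation

For $w\sim\gamma$,
$$e^{x^\top y}=e^{-(\|x\|^2+\|y\|^2)/2}\,\mathbb E\, e^{w^\top(x+y)},\qquad e^{-\|x-y\|^2/2}=\mathbb E\cos\big(w^\top(x-y)\big).$$
The first identity gives positive features, case (P), for the softmax kernel and, after rescaling, for the Gaussian kernel. The second gives Fourier features, case (F). Put $z=x+y$ in case (P), $z=x-y$ in case (F), and $v=\|z\|^2>0$. Define
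$$\begin{aligned}
\text{(P)}\quad & f_z(w):=e^{z^\top w-v/2}, & \psi(t)&:=e^{vt},\\
\text{(F)}\quad & f_z(w):=e^{v/2}\cos(z^\top w), & \psi(t)&:=\cosh(vt).
\end{aligned}$$
With frequencies $w_i$ and weights $\lambda_i$, the estimated kernel divided by the true kernel is $\sum_i\lambda_if_z(w_i)$.

**Definition 1 (Schemes and couplings).** A *scheme* $\Lambda$ is a random family $(\lambda_i,w_i)_{i=1}^m$ in $[0,\infty)\times\mathbb R^d$ such that
$$\mathbb E\sum_{i=1}^m\lambda_i\,g(w_i)=\int g\,d\gamma\quad\text{for every measurable } g\ge0.\tag{1}$$
A *coupling* is a scheme with $\lambda_i=1/m$ and $w_i\sim\gamma$ for all $i$.

Schemes include importance sampling, randomized quadrature rules with non-negative weights that satisfy (1), and the reweighted positive features of Likhosherstov et al. (2022).

**Risk.** The risk of a scheme is its relative mean squared error,
$$L(\Lambda):=\mathbb E\Big(\sum_i\lambda_if_z(w_i)-1\Big)^2,\qquad z=\sqrt v\,\theta\ \text{ independent of }\Lambda.$$
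The direction of $z$ is averaged because one set of frequencies must serve all input pairs. Applying a common Haar rotation to the frequencies makes the error in every direction equal to $L(\Lambda)$. Thus minimizing the worst-case error over directions gives the same optimal value.

Let $L^*(m,d)$ be the infimum of $L$ over schemes and $L^{c}(m,d)\ge L^*(m,d)$ its infimum over couplings. In both, the choice may depend on $v$.

**Hermite tails.** Write $\psi(t)=\sum_k\psi_kt^k$. By the generating function of the Hermite polynomials, the degree-$k$ Hermite component of $f_z$ has squared norm $\psi_k$ in $L^2(\gamma)$. In particular $\int f_z^2\,d\gamma=\psi(1)$, and independent frequencies have $mL=\psi(1)-1$. For integers $s\ge0$ define
$$T_s:=\sum_{k\ge2s+2}\psi_k>0.$$

## 3 Lower bound for the risk through the Gram matrix

Write $w_i=\sqrt d\,\rho_iu_i$ with $\rho_i\ge0$ and $\|u_i\|=1$. Let $A_{ij}:=u_i^\top u_j$ be the Gram matrix of the directions. Define
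$$\Phi_d(x):=\sum_{k\ge0}\frac{(x/2)^k}{k!}\prod_{j=0}^{k-1}\Big(1+\frac{2j}d\Big)^{-1},$$
$$\kappa_{\rho\rho'}(t):=\begin{cases}e^{-v}\,\Phi_d\big(v(\rho^2+\rho'^2+2\rho\rho't)\big)&\text{in case (P)},\\[2pt] \tfrac12e^{v}\sum_{\pm}\Phi_d\big(-v(\rho^2+\rho'^2\pm2\rho\rho't)\big)&\text{in case (F)}.\end{cases}$$
Let $g_w(\theta):=f_{\sqrt v\theta}(w)$, viewed as an element of $L^2(\mathbb S^{d-1})$. Let $\mathcal R_d:=\{\rho\ge0:|\rho^2-1|\le d^{-1/4}\}$ be the set of typical radii.

**Lemma 1 (Gram form of the risk).** If $w=\sqrt d\rho u$ and $w'=\sqrt d\rho'u'$, then $\langle g_w,g_{w'}\rangle=\kappa_{\rho\rho'}(u^\top u')$. Consequently,
$$L(\Lambda)=\mathbb E\,S(A)-1,\qquad S(A):=\sum_{i,j}\lambda_i\lambda_j\,\kappa_{\rho_i\rho_j}(A_{ij}).\tag{2}$$
For each fixed $k$, the following limits hold in $C^k[-1,1]$.

(a) $\kappa_{\rho\rho'}\to\psi$, uniformly over $\rho,\rho'\in\mathcal R_d$.

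(b) $\bar\kappa:=\mathbb E\,\kappa_{\rho\rho'}\to\psi$, where $d\rho^2$ and $d\rho'^2$ are independent $\chi^2_d$ variables.

**Proof.** See Appendix A.1. ∎

For equal weights in case (P), identity (2) is the variance formula of Reid et al. (2023), written in terms of $A$.

The idea of the lower bound is easiest to see with $\psi$ in place of $\kappa$. A convex $\psi$ lies above its tangent at $0$. The tangent's linear term contributes non-negatively to (2) because $A\succcurlyeq0$, and each diagonal entry contributes an excess of $T_0$.

All even derivatives of $\psi$ are positive, so $\psi$ also lies above its Taylor polynomial of degree $2s+1$. The diagonal excess is then $T_s$. The proof combines this observation with a spherical harmonic expansion, as in the energy bounds of Yudin (1993) and Cohn and Kumar (2007), in a form that tolerates unequal norms and weights.

**Theorem 1 (Lower bound).** Fix $s\ge0$ and let $\beta_s:=-\frac{v^{2s+2}}{(2s+2)!}\min_{x\in\mathbb R}\mathrm{He}_{2s+2}(x)$, so that $\beta_0=v^2/2$. If $m=O(d^{s+1})$, then in both cases
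$$mL^*(m,d)\ge T_s-\beta_s\frac m{d^{s+1}}-o(1).\tag{3}$$
In case (P) with $m=2d$,
$$mL^*(m,d)\ge2\cosh v-2-v^2-o(1).\tag{4}$$

**Proof.** See Appendix A.2. ∎

## 4 Characterizing and computing optimal directions

For positive features and $m\le d+1$, the directions can be optimized exactly. Let $\mathcal A$ be the set of positive semidefinite $m\times m$ matrices with unit diagonal. The function $S$ is strictly convex on $\mathcal A$ and strictly increasing in each off-diagonal entry. These are the two properties on which the arguments of Nguyen et al. (2026) rest, and the next proof follows those arguments.

**Theorem 2 (Optimal directions).** Consider case (P) with $2\le m\le d+1$, and fix $\lambda_i,\rho_i>0$.

(a) $S$ has a unique minimizer $A^*$ over $\mathcal A$. Its rank is at most $m-1$, so it is the Gram matrix of unit vectors $u_1^*,\dots,u_m^*\in\mathbb R^d$.

(b) If $(\lambda_i,\rho_i)=(\lambda_j,\rho_j)$, then $A^*_{ik}=A^*_{jk}$ for all $k\notin\{i,j\}$.

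(c) Suppose that $m\ge3$ and $(\lambda_i,\rho_i)=(\lambda,\rho)$ for all $i\ge2$. Then $u_2^*=\dots=u_m^*=-u_1^*$ if and only if
$$\lambda_1\rho_1\,\Phi_d'\big(v(\rho_1-\rho)^2\big)\ge(m-1)\,\lambda\rho\,\Phi_d'(4v\rho^2).$$

(d) Take any scheme with positive weights. Keep its weights and norms, and replace its directions by a Haar rotation of $u_1^*,\dots,u_m^*$. The result is a scheme, and it has the least risk among all schemes with the same joint law of $(\lambda_i,\rho_i)_{i=1}^m$.

**Proof.** See Appendix A.3. ∎

**Remark 1.** The optimal directions are found by solving one convex program and factorizing its solution. Part (c) is the counterpart of minority collapse: one sufficiently heavy frequency forces all the others onto the opposite ray.

## 5 Couplings that attain the lower bound

Given unit vectors $u_1,\dots,u_m$, their *frame coupling* is $w_i=\sqrt d\,\rho_iOu_i$. Here $O$ is a Haar orthogonal matrix and the $d\rho_i^2$ are iid $\chi_d^2$, independent of $O$.

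**Lemma 2 (Frame couplings).** Let $m,d\to\infty$. Up to $o(1)$, the value of $mL$ for a frame coupling is:

(a) $T_0-\frac{v^2m}{2d}$ for a regular simplex with $m\le d+1$ vertices;

(b) $\psi(1)-1-\frac{v^2m}{2d}$ for $m\le d$ orthonormal vectors;

(c) $2\cosh v-2-v^2$ for the $2d$ vectors $\pm e_j$ in case (P), whether or not opposite vectors share their norm;

(d) $T_1$ for a suitable tight frame in case (F), if $d<m=o(d^2)$.

**Proof.** See Appendix A.4. ∎

For larger $m$ a different construction is needed. For $f\in L^2(\gamma)$, let $f_{>h}$ be the component of $f$ orthogonal to all polynomials of degree at most $h$.

**Theorem 3 (A universal coupling).** For every integer $s\ge0$ and every $\varepsilon>0$ there is $C=C(s,\varepsilon)$ with the following property. For all $d\ge1$ and $m\ge Cd^s$ there is a coupling such that, for every $f\in L^2(\gamma)$,
$$m\operatorname{Var}\Big(\frac1m\sum_{i=1}^mf(w_i)\Big)\le\|f_{>2s+1}\|^2+\varepsilon\operatorname{Var}_\gamma(f).$$

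**Proof.** The proof occupies Appendices A.5–A.7 and has three steps. Lemma 3 assigns random binary labels to a set of signs, so that no sum of at most $2s+1$ labels vanishes and longer sums vanish with probability at most about the uniform one. Lemma 4 builds each exactly Gaussian coordinate from a bounded number of signs and independent noise, in a way that nearly preserves polynomial degree. Appendix A.7 computes the variance from the Walsh expansion. ∎

**Remark 2.** Several ingredients are classical. BCH codes give small orthogonal arrays (Alon, Babai and Itai, 1986) and small cubature rules (Kuperberg, 2006). Variance formulas for randomized orthogonal arrays go back to Owen (1994).

Matching Theorem 1 takes more than polynomial exactness. First, the exact equal-weight Gaussian designs of degree $t$ in Dillon (2025) have $O(d^{t-1})$ points, whereas we can afford only about $d^{(t-1)/2}$. Second, the usual way to cancel degree $2s+1$ is to include $-w$ with each $w$, and this doubles the contribution of every surviving even degree to $mL$. We avoid the doubling by using the generators of the pseudorandom graphs without short odd cycles of Alon (1994) and Alon and Kahale (1998).

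## 6 Optimal risk in high dimension

**Theorem 4 (Optimal risk).** Fix $v>0$ and let $m,d\to\infty$. Up to $o(1)$, both $mL^*(m,d)$ and $mL^c(m,d)$ take the following values.

| Range of $m$ | Features | Optimal $mL$ | Attained by |
|---|---|---|---|
| $m\le d+1$ | (P), (F) | $T_0-\frac{v^2m}{2d}$ | regular simplex |
| $m=2d$ | (P) | $2\cosh v-2-v^2$ | antithetic orthogonal vectors |
| $d<m=o(d^2)$ | (F) | $T_1$ | tight frame |
| $d^s\ll m\ll d^{s+1}$, $s\ge1$ | (P), (F) | $T_s$ | Theorem 3 |

None of these couplings depends on $v$.

**Proof.** The first row follows from (3) with $s=0$ and Lemma 2(a). The second follows from (4) and Lemma 2(c). The third follows from (3) with $s=1$ and Lemma 2(d).

In the last row, (3) gives $mL^*\ge T_s-o(1)$. Since $m/d^s\to\infty$, Theorem 3 applies with some $\varepsilon=\varepsilon(d)\to0$. For every $z$ with $\|z\|^2=v$ we have $\|(f_z)_{>2s+1}\|^2=T_s$ and $\operatorname{Var}_\gamma(f_z)=\psi(1)-1$. Hence $mL^c\le T_s+o(1)$. ∎

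In these ranges, unequal weights give no gain at leading order. Each additional factor of $d$ in the number of features removes two Hermite degrees. This resembles the staircase of Ghorbani et al. (2021) for random feature regression, where each factor of $d$ gains one degree.

**Corollary 1 (The Monte Carlo rate cannot be improved).** If $m$ is bounded by a fixed polynomial in $d$, then $L^*(m,d)=\Theta(1/m)$. If $m\asymp d^s$ with $s\ge1$, then $T_s-o(1)\le mL^*\le mL^c\le T_{s-1}+o(1)$.

**Proof.** For the lower bounds, apply (3) with an $s$ for which $m=o(d^{s+1})$. The upper bounds come from independent sampling and from Theorem 3 with $s-1$ in place of $s$. ∎

**Corollary 2 (Independent blocks).** Let $d\ll m\ll d^2$. In case (P), independent orthogonal blocks of size $d$, simplex blocks of size $d$, and antithetic orthogonal blocks of size $2d$ are all suboptimal. Their limiting values of $mL$ exceed the optimum $T_1$ by
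$$v+\frac{v^3}6,\qquad\frac{v^3}6,\qquad e^{-v}-1+v-\frac{v^2}2+\frac{v^3}6,$$
respectively. In case (F), independent orthogonal blocks are asymptotically optimal in this range, and they are suboptimal when $m\gg d^2$.

**Proof.** Errors of independent blocks are uncorrelated, so $mL$ is the size-weighted average of the values for the blocks. One incomplete block contributes $o(1)$. Now apply Lemma 2 and Theorem 4. The third excess is positive by Taylor's theorem. For $m\gg d^2$, Theorem 3 achieves $T_2+o(1)$ or less, and $T_2<T_1$. ∎

The next table evaluates these limits of $mL$ at $v=1$.

| Coupling | (P) | (F) |
|---|---|---|
| independent frequencies | 1.718 | 0.543 |
| orthogonal blocks | 1.218 | 0.0431 |
| simplex blocks | 0.218 | 0.0431 |
| antithetic orthogonal blocks | 0.0862 | not used |
| optimum, $d\ll m\ll d^2$ | 0.0516 | 0.0431 |
| optimum, $d^2\ll m\ll d^3$ | 0.0016 | 0.0014 |

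## 7 Summary and open problems

We wrote the variance of random features as a function of the Gram matrix of the frequency directions. For positive features, convexity gave the exactly optimal directions when $m\le d+1$. Higher-order convexity and a coding construction gave the optimal leading constant, for both kinds of features, at every non-integer polynomial scale of $m$.

Several questions remain.

- **Transition windows.** We do not know the constant for $m\asymp d^s$ outside the cases of Theorem 4. The first open case is $m/d\to c\in(1,2)$ for positive features.
- **Growing $v$.** Our limits keep $v$ fixed, and they do not describe lower-order gains at finite $d$.
- **Wider classes of estimators.** The lower bound uses unbiasedness and non-negative weights.
- **Practical constants.** Our $C(s,\varepsilon)$ is large, so Theorem 3 does not by itself give an improvement at the dimensions used in practice.

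## References

N. Alon (1994). Explicit Ramsey graphs and orthonormal labelings. *Electronic Journal of Combinatorics* 1, R12.

N. Alon, L. Babai and A. Itai (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 7.

N. Alon and N. Kahale (1998). Approximating the independence number via the ϑ-function. *Mathematical Programming* 80.

P. Awasthi, N. Dikkala and P. Kamath (2022). Do more negative samples necessarily hurt in contrastive learning? *ICML*.

F. Bach (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.

A. Belhadji, Q. J. Zhu and Y. Marzouk (2024). On the design of scalable, high-precision spherical-radial Fourier features. arXiv:2408.13231.

K. Choromanski et al. (2021). Rethinking attention with Performers. *ICLR*.

H. Cohn and A. Kumar (2007). Universally optimal distribution of points on spheres. *Journal of the AMS* 20.

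T. Dillon (2025). Fixed-strength spherical designs. arXiv:2502.06002.

B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics* 49.

W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.

Z. Huang, J. Sun and Y. Huang (2024). Quasi-Monte Carlo features for kernel approximation. *ICML*.

G. Kuperberg (2006). Numerical cubature using error-correcting codes. *SIAM Journal on Numerical Analysis* 44.

R. Lidl and H. Niederreiter (1997). *Finite Fields*, 2nd ed. Cambridge University Press.

V. Likhosherstov et al. (2022). Chefs' random tables: non-trigonometric random features. *NeurIPS*.

Y. Lyu (2017). Spherical structured feature maps for kernel approximation. *ICML*.

T. Nguyen, S. Aeron, D. R. Brown III and P. Ishwar (2026). Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291.

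A. B. Owen (1994). Lattice sampling revisited: Monte Carlo variance of means over randomized orthogonal arrays. *Annals of Statistics* 22.

A. Rahimi and B. Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.

I. Reid, K. Choromanski, V. Likhosherstov and A. Weller (2023). Simplex random features. *ICML*. arXiv:2301.13856.

I. Reid, S. Markou, K. Choromanski, R. E. Turner and A. Weller (2025). Variance-reducing couplings for random features. *ICLR*. arXiv:2405.16541.

M. Rowland et al. (2018). Geometrically coupled Monte Carlo sampling. *NeurIPS*.

F. X. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice and S. Kumar (2016). Orthogonal random features. *NeurIPS*.

V. A. Yudin (1993). The minimum of potential energy of a system of point charges. *Discrete Mathematics and Applications* 3.

## A Proofs and supporting lemmas

### A.1 Proof of Lemma 1

The odd moments of $\theta_1$ vanish, and $\mathbb E\theta_1^{2k}=(2k-1)!!/\big(d(d+2)\cdots(d+2k-2)\big)$. Expanding in power series gives, for $y\in\mathbb R^d$,
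$$\mathbb E\,e^{\sqrt v\,\theta^\top y}=\Phi_d(v\|y\|^2/d),\qquad\mathbb E\cos(\sqrt v\,\theta^\top y)=\Phi_d(-v\|y\|^2/d).$$
Taking $y=w\pm w'$ gives the formula for $\langle g_w,g_{w'}\rangle$. By (1), $\mathbb E\sum_i\lambda_if_z(w_i)=1$ for each $z$, and (2) follows.

The products in the definition of $\Phi_d$ lie in $(0,1]$ and tend to $1$. Hence $\Phi_d(x)\to e^{x/2}$ uniformly on compact sets, together with every derivative. This proves (a).

The same observation gives $|\Phi_d^{(k)}(x)|\le e^{|x|/2}$, and so
$$|\kappa^{(k)}_{\rho\rho'}(t)|\le e^v(2v\rho\rho')^ke^{v(\rho^2+\rho'^2)}\qquad(|t|\le1).$$
In (b) we have $\rho,\rho'\to1$ in probability. For each fixed $c$, the moment $\mathbb Ee^{c\rho^2}=(1-2c/d)^{-d/2}$ is bounded for large $d$. Part (b) follows by uniform integrability. ∎

### A.2 Proof of Theorem 1

Call $w=\sqrt d\rho u$ *typical* if $\rho\in\mathcal R_d$. By the standard $\chi^2$ tail bound, the atypical vectors have $\gamma$-measure $p_d\le2e^{-\sqrt d/8}$.

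**Step 1: Reduction to a bound on pairs.** Let $M$ be a linear contraction of $L^2(\mathbb S^{d-1})$ that annihilates constants. Suppose that $T,b\ge0$ satisfy
$$\|Mg_w\|^2\ge T,\qquad\langle Mg_w,Mg_{w'}\rangle\ge-b\qquad\text{for all typical }w,w'.\tag{5}$$
Given a scheme, let $X$ be the total weight of its typical frequencies. The squares of these weights sum to at least $X^2/m$. Therefore
$$\Big\|M\sum_{w_i\text{ typical}}\lambda_ig_{w_i}\Big\|^2\ge\Big(\frac Tm-b\Big)_+X^2.$$
Let $e:=\sum_i\lambda_ig_{w_i}-1$, so that $L=\mathbb E\|e\|^2$. Then
$$\|e\|\ge\|Me\|\ge X\sqrt{(T/m-b)_+}-\sum_{w_i\text{ atypical}}\lambda_i\|g_{w_i}\|.$$
By (1), $\mathbb EX=1-p_d$. By (1), the Cauchy–Schwarz inequality and $\int\|g_w\|^2d\gamma=\psi(1)$, the last sum has mean at most $\sqrt{\psi(1)p_d}$. Since $\sqrt L\ge\mathbb E\|e\|$,
$$\sqrt{mL}\ge(1-p_d)\sqrt{(T-bm)_+}-\sqrt{\psi(1)\,m\,p_d}.$$
If $m$ is polynomially bounded and $T$ is bounded, this gives
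$$mL^*\ge T-bm-o(1).\tag{6}$$

**Step 2: Removing the low harmonics.** Let $\Pi_\ell$ be the orthogonal projection of $L^2(\mathbb S^{d-1})$ onto polynomials of degree at most $\ell$. Let $Z_\ell(u^\top\theta)$ be the reproducing kernel of the spherical harmonics of degree $\ell$. The $Z_\ell$ are orthogonal polynomials for the law $\mu_d$ of $\theta_1$, and $|Z_\ell|\le Z_\ell(1)$ on $[-1,1]$.

The function $g_w$ depends on $\theta$ only through $u^\top\theta$, so $g_w=\sum_\ell c_\ell(\rho)Z_\ell(u^\top\,\cdot\,)$. The reproducing property gives
$$\kappa_{\rho\rho'}(t)=\sum_\ell c_\ell(\rho)c_\ell(\rho')Z_\ell(t),\tag{7}$$
and the series converges uniformly by Cauchy–Schwarz. At $t=u^\top u'$, its $\ell$th term is the inner product of the degree-$\ell$ components of $g_w$ and $g_{w'}$.

Put $n:=2s+2$ and $M:=\mathrm{Id}-\Pi_{n-1}$. By (7),
$$\langle Mg_w,Mg_{w'}\rangle=H(u^\top u'),\qquad H:=\kappa_{\rho\rho'}-\pi\kappa_{\rho\rho'},$$
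where $\pi$ is the orthogonal projection of $L^2(\mu_d)$ onto polynomials of degree less than $n$.

**Step 3: Higher-order convexity.** All limits in Steps 3 and 4 are uniform over $\rho,\rho'\in\mathcal R_d$. Taylor's formula gives $\kappa_{\rho\rho'}(t)=\tau(t)+t^nr(t)$, where $\tau$ is a polynomial of degree less than $n$ and
$$r(t)=\frac1{(n-1)!}\int_0^1(1-y)^{n-1}\kappa_{\rho\rho'}^{(n)}(yt)\,dy.$$
By Lemma 1(a), $r$ converges uniformly on $[-1,1]$ to the function $r_\infty$ defined in the same way from $\psi$. Since $n$ is even, $\psi^{(n)}>0$ in both cases. Hence $r\ge c$ on $[-1,1]$ for some constant $c>0$ and all large $d$. Also $r_\infty(0)=v^n/n!$ and $r_\infty(1)=T_s$.

Let $Y:=\sqrt d\,\theta_1$. Since $\pi\tau=\tau$,
$$d^{n/2}H(x/\sqrt d)=x^nr(x/\sqrt d)-p(x)\qquad(|x|\le\sqrt d),\tag{8}$$
where $p(Y)$ is the best mean-square approximation of $Y^nr(Y/\sqrt d)$ by a polynomial of degree less than $n$.

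The coefficients of $p$ solve the linear system with matrix $(\mathbb EY^{i+j})_{0\le i,j<n}$ and right-hand side $(\mathbb E[Y^{n+i}r(Y/\sqrt d)])_{0\le i<n}$. All moments of $Y$ converge to those of $N(0,1)$. The variable $r(Y/\sqrt d)$ is bounded and tends to $r_\infty(0)$ in probability. The limiting matrix is invertible, so coefficientwise
$$p(x)\to r_\infty(0)\big(x^n-\mathrm{He}_n(x)\big).$$

The coefficients of $p$ are thus bounded. Since $r\ge c$ and $\deg p<n$, there is a constant $x_0$ such that (8) is non-negative for $x_0\le|x|\le\sqrt d$. On $|x|\le x_0$, it converges uniformly to $r_\infty(0)\mathrm{He}_n(x)\ge-\beta_s$. Therefore
$$\min_{[-1,1]}H\ge-\frac{\beta_s+o(1)}{d^{s+1}},\qquad H(1)=r(1)-d^{-n/2}p(\sqrt d)=T_s+o(1).$$
This verifies (5), and (6) gives (3).

**Step 4: Positive features with $m=2d$.** Keep the notation of Step 3 with $n=2$. The integral formula shows that $r_\infty$ is strictly increasing. Its minimum on $[-1,1]$ is $a_*:=e^{-v}-1+v$, and $a_*<r_\infty(0)=v^2/2$.

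The degree-two term of (7) is $\omega\,(t^2-1/d)$, where
$$\omega=\frac{\mathbb E[Y^2r(Y/\sqrt d)(Y^2-1)]}{\mathbb E(Y^2-1)^2}\to\frac{v^2}2.$$
Fix $a\in(0,a_*)$ and use the contraction
$$\widetilde M:=\mathrm{Id}-\Pi_2+\sqrt{1-2a/v^2}\,(\Pi_2-\Pi_1).$$
Then $\langle\widetilde Mg_w,\widetilde Mg_{w'}\rangle=\widetilde H(u^\top u')$, where $\widetilde H(t)=H(t)-a'(t^2-1/d)$ and $a':=2a\omega/v^2\to a$. By (8),
$$d\,\widetilde H(x/\sqrt d)=x^2\big(r(x/\sqrt d)-a'\big)-p(x)+a'.$$
For large $d$, $r-a'$ is bounded below by a positive constant. As in Step 3, the right-hand side is non-negative outside a fixed interval. On that interval it converges uniformly to $(v^2/2-a)(x^2-1)$.

Hence (5) holds with $T=T_0-a-o(1)$ and $b=(v^2/2-a+o(1))/d$. For $m=2d$, (6) gives $mL^*\ge T_0+a-v^2-o(1)$. Letting $a\uparrow a_*$ proves (4). ∎

### A.3 Proof of Theorem 2

**(a)** In case (P) the argument of $\Phi_d$ is non-negative for $t\in[-1,1]$, and all Taylor coefficients of $\Phi_d$ are positive. Each $\kappa_{\rho_i\rho_j}$ is therefore strictly increasing and strictly convex on $[-1,1]$. So $S$ is strictly convex on the compact convex set $\mathcal A$ and has a unique minimizer.

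If $A^*$ were positive definite, we could lower all its off-diagonal entries by a small amount and remain in $\mathcal A$. This would lower $S$. Hence $\operatorname{rank}A^*\le m-1\le d$.

**(b)** Exchanging the indices $i$ and $j$ preserves $S$ and $\mathcal A$, so it fixes the unique minimizer.

**(c)** By (b), $A^*_{1j}=a$ and $A^*_{jk}=b$ for distinct $j,k\ge2$. Taking the Schur complement of the first diagonal entry shows that such a matrix is positive semidefinite exactly when
$$b(a):=\frac{(m-1)a^2-1}{m-2}\le b\le1.$$
Monotonicity forces $b=b(a)$. Up to an additive constant, $S$ then equals
$$2(m-1)\lambda_1\lambda\,\kappa_{\rho_1\rho}(a)+(m-1)(m-2)\lambda^2\,\kappa_{\rho\rho}(b(a)),\qquad a\in[-1,1].$$
This is convex in $a$, because $b(a)$ is convex and $\kappa_{\rho\rho}$ is convex and increasing. Its minimum is at $a=-1$ exactly when its derivative there is non-negative, that is, when
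$$\lambda_1\kappa'_{\rho_1\rho}(-1)\ge(m-1)\lambda\,\kappa'_{\rho\rho}(1).$$
Substituting the definition of $\kappa$ gives the stated condition.

**(d)** By (1), all norms are positive almost surely. The unique minimizer $A^*$ depends continuously on the weights and norms, so it can be factorized measurably. After the replacement, the measure $\mathbb E\sum_i\lambda_i\delta_{w_i}$ is rotation invariant and has the same radial distribution as before. It therefore equals $\gamma$. By (2), the new risk is $\mathbb ES(A^*)-1$, and any scheme with the same law of weights and norms has at least this risk. ∎

### A.4 Proof of Lemma 2

For a frame coupling, (2) reads
$$mL=\psi(1)-1+\frac1m\sum_{i\ne j}\big(\bar\kappa(A_{ij})-1\big).\tag{9}$$
For independent $w,w'\sim\gamma$ we have $\mathbb E\langle g_w,g_{w'}\rangle=1$, that is, $\mathbb E\bar\kappa(\theta_1)=1$. A Taylor expansion and Lemma 1(b) give
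$$\bar\kappa(0)=1-\frac{\bar\kappa''(0)}{2d}+O(d^{-2}),\qquad\bar\kappa''(0)\to v^2.\tag{10}$$

**(a), (b)** Part (b) follows directly from (9) and (10). For the simplex, $A_{ij}=-1/(m-1)$. Compared with $A_{ij}=0$, this adds to (9) the term
$$(m-1)\Big[\bar\kappa\Big(-\frac1{m-1}\Big)-\bar\kappa(0)\Big]=-\psi'(0)+o(1).$$
Since $T_0=\psi(1)-1-\psi'(0)$, part (a) follows.

**(c)** Each vector has one opposite vector and $2d-2$ orthogonal ones. So (9) tends to $(e^v-1)+(e^{-v}-1)-v^2$. If opposite vectors share their norm, then $\bar\kappa(-1)$ is replaced by $e^{-v}$, and the limit is the same.

**(d)** In case (F), $\bar\kappa$ is even. By (10) and Lemma 1(b),
$$\bar\kappa(t)-1=\tfrac12\bar\kappa''(0)\,(t^2-1/d)+O(t^4+d^{-2}).$$
Suppose that the frame is tight, meaning $\sum_iu_iu_i^\top=(m/d)I_d$. Then $\sum_{i,j}A_{ij}^2=m^2/d$, and so $\frac1m\sum_{i\ne j}(A_{ij}^2-1/d)=-1+1/d$. Hence
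$$mL=T_1+o(1)+O\Big(\frac1m\sum_{i\ne j}A_{ij}^4+\frac m{d^2}\Big).\tag{11}$$

We use a harmonic frame; partial Fourier matrices were used for kernel features by Lyu (2017). Let $\mathcal K$ be a uniformly random subset of $\{1,\dots,\lfloor(m-1)/2\rfloor\}$ of size $\lfloor d/2\rfloor$. Give $u_j$ the coordinates
$$\sqrt{2/d}\,\cos(2\pi jk/m),\qquad\sqrt{2/d}\,\sin(2\pi jk/m)\qquad(k\in\mathcal K),$$
and one further coordinate $1/\sqrt d$ if $d$ is odd. These are unit vectors, and they form a tight frame by the orthogonality of characters.

For $i\ne j$,
$$A_{ij}=\frac2d\sum_{k\in\mathcal K}\cos\frac{2\pi(i-j)k}m+O(1/d).$$
The sum of these cosines over all $1\le k\le\lfloor(m-1)/2\rfloor$ has absolute value at most $1$, so $\mathbb EA_{ij}=O(1/d)$. Hoeffding's (1963) inequality for sampling without replacement then gives $\mathbb EA_{ij}^4=O(d^{-2})$. For some choice of $\mathcal K$, the last term of (11) is therefore $O(m/d^2)=o(1)$. ∎

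### A.5 Binary labels with no short zero sums

Throughout the rest of the appendix, $h:=2s+1$.

**Lemma 3.** For every $\eta>0$ there is $C_1=C_1(s,\eta)$ with the following property. For every $D\ge1$ there are $N=2^n\le C_1D^s$ and random vectors $b_1,\dots,b_D\in\mathbb F_2^n$ such that, for every non-empty $I\subseteq\{1,\dots,D\}$,
$$\Pr\Big(\sum_{j\in I}b_j=0\Big)=0\ \text{ if }|I|\le h,\qquad\Pr\Big(\sum_{j\in I}b_j=0\Big)\le\frac{1+\eta}N\ \text{ if }|I|>h.$$

**Proof.** For $q$ a power of two, define $\varphi_k(t):=(t,t^3,\dots,t^{2k-1})\in\mathbb F_q^k$. The characters of $\mathbb F_q^k$ are the maps $y\mapsto(-1)^{\operatorname{Tr}(x\cdot y)}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. We use three standard facts.

- *BCH bound.* The sum of $\varphi_k$ over a non-empty set of at most $2k$ distinct non-zero elements is non-zero. Otherwise, by squaring, the power sums of orders $1,\dots,2k$ would all vanish, which contradicts the invertibility of a Vandermonde matrix.
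- *Weil bound* (Lidl and Niederreiter, 1997, Theorem 5.38). If $R\in\mathbb F_q[t]$ has odd degree $e$, then $\big|\sum_{t\in\mathbb F_q}(-1)^{\operatorname{Tr}R(t)}\big|\le(e-1)\sqrt q$.
- *Fourier inversion.* Let $c_1,c_2,\dots$ be iid in a finite binary vector space $V$, with $|\mathbb E\chi(c_1)|\le\delta$ for every non-trivial character $\chi$. Then for all $k\ge h+1$ and $y\in V$,
$$|V|\Pr(c_1+\dots+c_k=y)\le\sum_\chi|\mathbb E\chi(c_1)|^{h+1}\le1+|V|\,\delta^{h+1}.\tag{12}$$

Each label has two parts, $b_j=(b_j',b_j'')$, and the two families of parts are independent.

**First part.** This part is omitted when $s=0$. Fix a constant $K\ge2$ and a power of two $q\in[KD,2KD)$. Draw $t_1,\dots,t_D$ from $\mathbb F_q\setminus\{0\}$ uniformly without replacement, and put $b_j':=\varphi_s(t_j)$. By the BCH bound, $\sum_{j\in I}b_j'\ne0$ whenever $1\le|I|\le2s$.

Now let $|I|\ge h+1$. Select $h+1$ indices in $I$ and condition on all the other $t_j$. The selected tuple is uniform on a set of at least $(q-D)^{h+1}$ tuples. Its law is therefore at most $(1-1/K)^{-(h+1)}$ times the uniform law on $\mathbb F_q^{h+1}$.

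For $t$ uniform on $\mathbb F_q$, the Weil bound shows that $\varphi_s(t)$ satisfies (12) with $\delta=2s/\sqrt q$. Since $h+1=2s+2$ and $q\ge K$,
$$q^s\Pr\Big(\sum_{j\in I}b_j'=0\Big)\le\Big(1-\frac1K\Big)^{-(h+1)}\Big(1+\frac{(2s)^{h+1}}K\Big).\tag{13}$$

**Second part.** Fix a power of two $Q\ge16h^2$. For $c\in\{0,1\}$ let $W_c:=\{t\in\mathbb F_Q:\operatorname{Tr}(t^{2h+1})=c\}$. Let the $b_j''$ be independent copies of
$$\varphi_h(t)+\varphi_h(t')\in\mathbb F_Q^h,$$
where $t\in W_0$ and $t'\in W_1$ are independent and uniform.

A sum of exactly $h$ such labels is a sum of $\varphi_h$ over $2h$ field elements, counted with multiplicity. Exactly $h$ of these lie in $W_1$. Since $h$ is odd and $0\notin W_1$, some non-zero element has odd multiplicity. By the BCH bound, the sum is non-zero.

The indicator of $W_c$ is $\frac12\big(1\pm(-1)^{\operatorname{Tr}(t^{2h+1})}\big)$. The Weil bound therefore gives
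$$|W_c|\ge\tfrac12\big(Q-2h\sqrt Q\big)\ge Q/4,\qquad\Big|\sum_{t\in W_c}(-1)^{\operatorname{Tr}(x\cdot\varphi_h(t))}\Big|\le2h\sqrt Q\quad(x\ne0).$$
So (12) applies with $\delta=(8h/\sqrt Q)^2$. For $|I|\ge h+1$ it gives
$$Q^h\Pr\Big(\sum_{j\in I}b_j''=0\Big)\le1+\frac{(64h^2)^{h+1}}Q.\tag{14}$$

**Conclusion.** The first part excludes zero sums with $|I|\le2s$, and the second excludes those with $|I|=h$. Choose $K$ and $Q$, depending only on $s$ and $\eta$, so that the right-hand sides of (13) and (14) are each at most $\sqrt{1+\eta}$. By independence, the lemma holds with $N=q^sQ^h\le(2K)^sQ^hD^s$. ∎

### A.6 Gaussian coordinates from a bounded number of signs

**Lemma 4.** For every $\eta>0$ there are $J=J(s,\eta)$ and a map $G:\{\pm1\}^J\times(0,1)\to\mathbb R$ with the following property in every dimension $d$. Let $\xi=(\xi_1,\dots,\xi_d)\in(\{\pm1\}^J)^d$ and $U\in(0,1)^d$ be independent and uniform, and put $w(\xi,U):=(G(\xi_a,U_a))_{a=1}^d$. Then $w\sim\gamma$. Moreover, for every $f\in L^2(\gamma)$ there is a polynomial $p$ of degree at most $h$ in the $Jd$ signs such that
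$$\|f(w)-p(\xi)\|_{L^2}\le\|f_{>h}\|+\eta\sqrt{\operatorname{Var}_\gamma(f)}.$$

**Proof.** First take $d=1$. Let $B$ be the sum of the $J$ signs divided by $\sqrt J$. Let $\Psi_J$ be its distribution function, and let $\Psi$ be that of $N(0,1)$. The variable $V:=(1-U)\Psi_J(B-)+U\Psi_J(B)$ is uniform on $(0,1)$, and $B=\Psi_J^{-1}(V)$. Put $G:=\Psi^{-1}(V)\sim N(0,1)$.

By the central limit theorem, $\Psi_J^{-1}\to\Psi^{-1}$ pointwise as $J\to\infty$. Each moment of $B$ is bounded uniformly in $J$. Hence $P(B)-P(G)\to0$ in $L^2$ for every polynomial $P$.

Let $P_k:=\mathrm{He}_k/\sqrt{k!}$ and $e_k:=P_k(B)-\mathbb EP_k(B)$ for $1\le k\le h$. Each $e_k$ is a centered polynomial of degree at most $k$ in the signs, and
$$\delta_J:=\max_{1\le k\le h}\|e_k-P_k(G)\|_{L^2}\to0.$$

Now let $d$ be arbitrary, and write $f(w)=\sum_\alpha\hat f_\alpha\prod_aP_{\alpha_a}(w_a)$. For $1\le|\alpha|\le h$ define
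$$\Delta_\alpha:=\prod_{a:\,\alpha_a>0}P_{\alpha_a}(w_a)-\prod_{a:\,\alpha_a>0}e_{\alpha_a}(\xi_a).$$
Expanding the product of at most $h$ independent factors gives $\|\Delta_\alpha\|\le(1+\delta_J)^h-1$.

Every factor in both products is centered, so $\Delta_\alpha$ and $\Delta_{\alpha'}$ are orthogonal when $\alpha$ and $\alpha'$ have different supports. At most $2^h$ of these multi-indices share a given support. Thus
$$\Big\|\sum_{1\le|\alpha|\le h}\hat f_\alpha\Delta_\alpha\Big\|^2\le2^h\big((1+\delta_J)^h-1\big)^2\operatorname{Var}_\gamma(f).$$
This is at most $\eta^2\operatorname{Var}_\gamma(f)$ for a large $J$ that does not depend on $d$. The lemma follows with
$$p:=\hat f_0+\sum_{1\le|\alpha|\le h}\hat f_\alpha\prod_{a:\,\alpha_a>0}e_{\alpha_a}(\xi_a).\qquad∎$$

### A.7 Proof of Theorem 3

Choose $\eta>0$ with $(1+\eta)^3-1\le\varepsilon/2$. Take $J$ from Lemma 4, put $D:=Jd$, and take $N=2^n$ and $b_1,\dots,b_D$ from Lemma 3.

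**One block.** Let $\sigma\in\{\pm1\}^D$ be uniform, and let $U^x\in(0,1)^d$ be uniform for each $x\in\mathbb F_2^n$. These variables are independent of each other and of the labels. Define
$$\xi^x_j:=\sigma_j(-1)^{x\cdot b_j},\qquad w^x:=w(\xi^x,U^x)\qquad(x\in\mathbb F_2^n).$$
Each $\xi^x$ is uniform on $\{\pm1\}^D$, so each of the $N$ vectors $w^x$ has law $\gamma$. The construction does not involve $f$.

Given $f$, decompose $f(w(\xi,U))=g(\xi)+\zeta(\xi,U)$, where $g(\xi):=\mathbb E[f(w)\mid\xi]$. Write the Walsh expansion $g(\xi)=\sum_I\hat g(I)\prod_{j\in I}\xi_j$. Averaging over $x$ gives
$$\frac1N\sum_xg(\xi^x)-\hat g(\emptyset)=\sum_{I\ne\emptyset}\hat g(I)\,\mathbf 1\Big\{\sum_{j\in I}b_j=0\Big\}\prod_{j\in I}\sigma_j.$$
The terms on the right are orthogonal, because $\sigma$ is uniform and independent of the labels. Given $\sigma$ and the labels, the variables $\zeta(\xi^x,U^x)$ are independent and centered. Hence
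$$N\operatorname{Var}\Big(\frac1N\sum_xf(w^x)\Big)=\sum_{I\ne\emptyset}\hat g(I)^2\,N\Pr\Big(\sum_{j\in I}b_j=0\Big)+\|\zeta\|^2.$$

By Lemma 3, the right-hand side is at most $(1+\eta)\sum_{|I|>h}\hat g(I)^2+\|\zeta\|^2$. Let $p$ be the polynomial of Lemma 4. Since $\deg p\le h$, we have $\sum_{|I|>h}\hat g(I)^2\le\|g-p\|^2$. Since $\zeta$ is orthogonal to every function of $\xi$, we have $\|g-p\|^2+\|\zeta\|^2=\|f(w)-p(\xi)\|^2$. Using also $\|f_{>h}\|^2\le\operatorname{Var}_\gamma(f)$, we obtain
$$N\operatorname{Var}\Big(\frac1N\sum_xf(w^x)\Big)\le(1+\eta)\Big(\|f_{>h}\|+\eta\sqrt{\operatorname{Var}_\gamma(f)}\Big)^2\le\|f_{>h}\|^2+\frac\varepsilon2\operatorname{Var}_\gamma(f).$$

**General $m$.** Take $\lfloor m/N\rfloor$ independent blocks, and complete them with fewer than $N$ independent samples from $\gamma$. Then
$$m\operatorname{Var}\Big(\frac1m\sum_if(w_i)\Big)\le\|f_{>h}\|^2+\Big(\frac\varepsilon2+\frac Nm\Big)\operatorname{Var}_\gamma(f).$$
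Since $N\le C_1J^sd^s$, the theorem holds with $C:=2C_1J^s/\varepsilon$. ∎
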